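\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\Var{\operatorname{Var}}
\def\Poi{\operatorname{Poi}}
\def\eps{\varepsilon}
\def\ph{\varphi}
\def\env{\widehat\varphi}

\begin{document}

\title{\bf Approximation Thresholds for Shifted Optimization\\ over Dipaths and Explicit Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\em shifted combinatorial optimization} one picks $n$ feasible solutions, and each element pays according to how many of them contain it. We determine the best polynomial time approximation ratio in two basic settings, without assuming that profits are concave. For dipaths in an acyclic digraph, with nondecreasing profits that are constant from a fixed congestion $\ell$ on, it is $1/H_\ell$ unless NP $\subseteq$ BPP, where $H_\ell$ is the harmonic number. Under the same assumption, $1/H_n$ cannot be beaten for bipartite perfect matchings, for any fixed $n\geq2$. For explicitly listed solutions and any fixed family of nondecreasing sublinear profit functions, the best ratio is given by a compound Poisson formula unless P $=$ NP. All ratios are up to an arbitrarily small constant.

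\vskip.2cm
\noindent{\bf Keywords:} combinatorial optimization, network flow, perfect matching, maximum coverage, congestion game, hardness of approximation.
\end{abstract}

\section{Introduction}

The problem below asks for several solutions of a combinatorial problem at once.

\vskip.2cm\noindent{\bf Shifted Combinatorial Optimization (SCO).}
Given a nonempty $S\subseteq\{0,1\}^d$ and $c\in\Z^{d\times n}$, pick $x^1,\dots,x^n\in S$, with repetitions allowed, so as to maximize the {\em profit}
$$\sum_{i=1}^d f_i(m_i)\,,\qquad\mbox{where}\quad m_i:=\sum_{j=1}^n x^j_i\,,\quad f_i(m):=\sum_{t=1}^m c_{i,t}\ .$$

We call $m_i$ the {\em congestion} of element $i$. So $i$ pays $c_{i,t}$ once its congestion reaches $t$. The matrix $c$ is {\em shifted} if its rows are nonincreasing, that is, if all $f_i$ are concave. We assume throughout that $c\geq0$, that is, the $f_i$ are nondecreasing. For downward closed $S$ this loses nothing, since surplus uses of an element can be deleted \cite[Section 4.1]{KLMO}. We say that $c$ has {\em range} $\ell$ if it vanishes beyond column $\ell$, and we write $H_\ell:=1+\frac12+\cdots+\frac1\ell$ and $[k]:=\{1,\dots,k\}$.

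Two presentations of $S$ are basic. If $S$ consists of the source--sink dipaths of an acyclic digraph, SCO is the maximization of a separable nondecreasing function over integer flows of value $n$. If $S$ is an explicit list, SCO is maximum coverage with repetitions, in which the value of an element depends on how often it is covered. Both are welfare problems for symmetric congestion games.

Both are well understood for concave profits. Kaibel, Onn and Sarrabezolles \cite{KOS} solve the concave case exactly over all totally unimodular systems, which include dipaths and bipartite perfect matchings. For coverage, Feige's threshold $1-1/e$ \cite{Fei} was extended in \cite{BFGG,DMMS}, and then by Barman, Fawzi and Ferm\'e \cite{BFF} to every nondecreasing concave sublinear profit function. Paccagnan and Gairing \cite{PG} prove the analogue for convex costs. These results all use concavity or convexity in an essential way.

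For general profits, Kouteck\'y, Levin, Meesum and Onn \cite{KLMO} obtain the ratio $\Omega(1/\log n)$ over any downward closed $S$ with a linear optimization oracle. They also show that exact optimization over bipartite matchings is NP-hard for $n=2$. Their work leaves open how much the lack of concavity costs on concrete systems, and whether a constant ratio is possible when the concave case is easy.

Here we determine this cost for both presentations. Call $\alpha$ the {\em threshold} of a problem if, for every fixed $\eps>0$, the ratio $\alpha-\eps$ is achievable in polynomial time and $\alpha+\eps$ is not.

\vskip.2cm
Sections \ref{hard} and \ref{alg} deal with networks and give the following two results.

\vskip.2cm\noindent{\bf Theorems \ref{gap} and \ref{stretch}.}
Fix $\ell\geq2$ and let $n$ be part of the input. Unless NP $\subseteq$ BPP, the threshold of SCO over dipaths in acyclic digraphs with $c$ of range $\ell$ is $1/H_\ell$.

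\vskip.2cm\noindent{\bf Corollary \ref{matching}.}
Fix $n\geq2$ and $\eps>0$. Unless NP $\subseteq$ BPP, SCO over perfect matchings in bipartite graphs cannot be approximated with ratio $1/H_n+\eps$.

\vskip.2cm
So the logarithmic loss in \cite{KLMO} is necessary even where the concave case is solvable exactly. Sections \ref{lists} and \ref{range} deal with explicit lists.

\vskip.2cm\noindent{\bf Theorems \ref{poisson} and \ref{closed}.}
Fix a family $\Phi$ of nondecreasing sublinear profit functions and let $n$ be part of the input. Unless P $=$ NP, the threshold of SCO over explicit lists is the number $\alpha(\Phi)$ defined in \eqref{alpha}. For matrices of fixed range $\ell$ it is the root of $\alpha(H_\ell-1)-\ln(1-\alpha)=1$.

\vskip.2cm
The two lower bounds face the same obstacle. In a reduction from a labeling problem one would like each variable to receive one label. In SCO only the total number of solutions is prescribed, so one can cheat by placing many labels on few variables. We show that such concentration pays only within a bounded window: below it the labeling problem is still hard, and above it the profits saturate. We then combine many gadgets with disjoint windows. For dipaths we also need a sparse random graph in which every choice of few labels per node spans almost a forest. This is proved by a compression argument in Lemma \ref{forest}.

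Several ingredients have precedents. Gadgets at many scales appear in hardness proofs for unique coverage \cite{DFHS,GL}. Lee and Manurangsi \cite{LM} sparsify constraint graphs at random until little more than a forest can be satisfied, with one label per variable. Section \ref{lists} uses the partition systems of \cite{Fei,BFF} and a form of the concatenation of \cite{Mos}. Repeating solutions in order to reach high congestion is the idea behind the algorithm of \cite{KLMO}.

\section{The complexity of shifted dipaths and perfect matchings}\label{hard}

A {\em game} over $[R]$ is a bipartite multigraph without isolated vertices, with a map $\pi_e:[R]\to[R]$ for each edge $e$. A labeling $\sigma$ of the vertices {\em satisfies} $e=(u,v)$, with $u$ on the left, if $\pi_e(\sigma(u))=\sigma(v)$. The {\em value} of the game is the largest fraction of edges satisfied by a labeling.

We use two known theorems. Part 1 below follows from the PCP theorem and parallel repetition \cite{Raz}, see \cite{Fei}. Part 2 is the 2-to-1 games theorem \cite{DKKMS,BKS,KMS}, with edge weights rounded and replaced by parallel edges.

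\begin{proposition}\label{games}
For every $\gamma>0$ there are $R\geq2$ and polynomial time reductions from 3SAT to games over $[R]$, which send unsatisfiable formulas to games of value at most $\gamma$, such that:
\begin{enumerate}
\item in the first, all left degrees are equal, and satisfiable formulas give value $1$;
\item in the second, each label has at most two preimages under each $\pi_e$, and satisfiable formulas give value at least $1-\gamma$.
\end{enumerate}
\end{proposition}

In Part 2, the pairs $(a,\pi_e(a))$ split into two matchings between left and right labels. We call them the {\em halves} of $e$. Below, a {\em dipath} runs from the source to the sink.

\begin{theorem}\label{gap}
Fix $\ell\geq2$ and $0<\eps<1$. There are a constant $P$ and a randomized polynomial time reduction which maps a 3SAT formula to an acyclic digraph, an integer $M$ divisible by $\ell$, and a $0/1$ matrix $c$ of range $\ell$ with $M$ columns, such that with probability at least $2/3$:
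\begin{enumerate}
\item if the formula is satisfiable, some family of at most $M$ dipaths, using each inner vertex at most $\ell$ times, has profit at least $(H_\ell-\eps)P^2M$;
\item otherwise, every family of at most $M$ dipaths has profit at most $(1+\eps)P^2M$.
\end{enumerate}
Hence, unless NP $\subseteq$ BPP, no fixed ratio above $1/H_\ell$ is achievable for range $\ell$.
\end{theorem}

The last assertion follows by adding a source--sink arc with no profit and setting $n:=M$.

\subsection{The construction}

Define the constants
$$P:=\lceil10\ell/\eps\rceil,\quad W:=P\ell,\quad N:=PW,\quad \delta:=\frac1{\lceil6N\ell/\eps\rceil},\quad
\Lambda:=\frac4\delta,\quad \Delta:=\frac{2\Lambda N}\delta,\quad \Theta:=\Big(\frac\Delta\delta\Big)^N.$$
Set $K_1:=1$. For $q=1,\dots,P$ in turn, put
$$\gamma_q:=K_q^{-2}\,2^{-7K_q^3\Lambda W}\ \leq\ \delta\,,$$
let $R_q$ be the number of labels given by Proposition \ref{games}(2) for $\gamma_q$, and put
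$$Z_q:=\lceil\log_2R_q\rceil\,,\qquad K_{q+1}:=K_q+\Theta R_q/\delta\ .$$
Let $G_q$ be the game obtained from the formula with parameter $\gamma_q$, and let $E_q$ be its edge set. Put $M:=C\,\ell!\prod_q|E_q|$, where $C$ is a constant that is large in terms of all the preceding ones. Then $M$ is polynomial in the size of the formula.

We first build a random {\em base graph}, whose vertices and edges we call {\em nodes} and {\em links}. It has $P$ {\em stages}, each with layers $0,\dots,W$. Layer $i$ has {\em demand} $t_i:=1+(i\bmod\ell)$ and consists of $M/t_i$ nodes. The last layer of each stage is identified with the first layer of the next. So there are $N$ pairs of consecutive layers, which we call {\em steps}.

In stage $q$ each node has a {\em type}, which is a left vertex of $G_q$ in even layers and a right vertex in odd layers. A shared layer has separate types in its two stages. In layer $i$, a vertex $u$ of the appropriate side is the type of $\deg(u)M/(t_i|E_q|)\geq C$ nodes.

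For each step of stage $q$ we sample $\Lambda M$ independent links. To sample one, choose uniformly an edge $e\in E_q$, one of its two halves, and in each of the two layers a node whose type is the corresponding end of $e$. Each end of the link is then uniform in its layer.

Now scan the links of the stage in a fixed order. Discard a link if, among the links of this stage kept so far,
\begin{enumerate}
\item[(a)] one of its ends has degree $\Delta$, or
\item[(b)] its ends are at distance at most $Z_q$.
\end{enumerate}
The kept links of stage $q$ form a graph of maximum degree at most $\Delta$ and girth at least $Z_q+2$.

Stage $q$ of the digraph has a vertex $(b,a)$ {\em above} $b$ for each node $b$ of the stage and each $a\in[R_q]$. Above a kept link $bb'$ there is an arc from $(b,a)$ to $(b',a')$ whenever the half chosen for the link matches $a$ with $a'$. Above a node shared by two stages, every vertex of the earlier stage has an arc to every vertex of the later one. The source has arcs to the whole first layer of stage $1$, and the whole last layer of stage $P$ has arcs to the sink.

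A vertex in layer $i<W$ pays $1$ if at least $t_i$ dipaths visit it. Replacing each such vertex by an arc expresses these profits by a $0/1$ matrix of range $\ell$. We keep the profits on vertices during the analysis.

\subsection{The satisfiable case}

\begin{proof}[Proof of Theorem \ref{gap}, Part 1]
Fix a labeling of each $G_q$ satisfying a fraction at least $1-\delta$ of its edges. A sampled link is {\em good} if its half matches the labels of the types of its ends.

Consider a step with layers $B,B'$, and sets $X\subseteq B$ and $Y\subseteq B'$ with $|X|/|B|+|Y|/|B'|\geq1+2\delta$. With probability at least $\delta$, a sampled link joins $X$ to $Y$ and comes from a satisfied edge. It is then good with probability $1/2$. So, except with probability $N4^M(1-\delta/2)^{\Lambda M}\leq N(4/e^2)^M$, every such pair in every step is joined by a good link.

Give $t$ {\em tokens} to each node of demand $t$, so that each layer has $M$ tokens. Join two tokens if their nodes are joined by a good link. In each step this bipartite graph has no stable set of size at least $(1+2\delta)M$. By K\H onig's theorem it has a matching of size at least $(1-2\delta)M$. Concatenating the matchings gives at least $(1-2\delta N)M$ disjoint token paths through all the layers.

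Next we remove the paths that use discarded links. A link discarded by (a) has an end meeting at least $\Delta$ sampled links, and there are at most $2\Lambda NM/\Delta=\delta M$ such nodes. A link satisfies (b) with probability at most $\Delta^{Z_q+1}/C$, since given everything else its second end is uniform among at least $C$ nodes. For large $C$, with probability at least $9/10$ at most $\delta M$ links satisfy (b). Each node or link carries at most $\ell$ token paths. So with probability at least $2/3$, at least $(1-4\delta N)M$ paths remain.

The labelings lift these paths to dipaths that use one vertex above each node in each stage, at most $\ell$ times. In a layer of demand $t$, at least $M/t-4\delta NM$ nodes have all their tokens used. There are $P^2$ paying layers of each demand, so the profit is at least $P^2M(H_\ell-4\delta N\ell)\geq(H_\ell-\eps)P^2M$.
\end{proof}

\subsection{The unsatisfiable case}

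The key point is that few labels per node can span hardly more than a forest. Cycles and components are meant in the undirected sense.

\begin{lemma}\label{forest}
Suppose $G_q$ has value at most $\gamma_q$. With probability at least $1-2^{-M}$, every subgraph $\Gamma$ of stage $q$ with at most $K_q$ vertices above each node satisfies $|E(\Gamma)|\leq|V(\Gamma)|+M$.
\end{lemma}

\begin{proof}
We drop the index $q$. Number the sampled links of the stage $1,\dots,A$, where $A=\Lambda WM$. Suppose $\Gamma$ violates the inequality. Let $\Gamma_j$ be its spanning subgraph formed by the arcs above links $1,\dots,j$. Call link $j$ {\em closing} if an arc above it lies on a cycle of $\Gamma_j$. Deleting the arcs above closing links leaves a forest, and each link has at most $K$ arcs of $\Gamma$ above it. So more than $M/K$ links are closing.

Let an arc above link $j$ lie on a cycle of $\Gamma_j$. Halves are matchings, so distinct arcs at a vertex lie above distinct links. Hence the cycle projects to a closed walk in which consecutive links differ. By the girth bound, any $Z+1$ consecutive links of this walk form a path. So the $Z$ arcs of the cycle on either side of our arc avoid link $j$. Therefore {\em both ends of the arc lie in components of $\Gamma_{j-1}$ with at least $Z$ vertices}.

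The vertex sets of the components of $\Gamma_0,\dots,\Gamma_A$ form a laminar family. Its minimal members among those of size at least $Z$ are disjoint. Choose a {\em seed} vertex in each of them. Then each component of size at least $Z$ of each $\Gamma_j$ contains a seed. The stage has at most $2WM$ nodes, so there are at most $2KWM/Z$ seeds.

Give each node $K$ {\em slots}, and place the vertices of $\Gamma$ above it in distinct slots. The {\em code} of $\Gamma$ records:
\begin{itemize}
\item for each $j\in[A]$, the subset of $[K]^2$ telling which slots are joined by arcs of $\Gamma$ above link $j$;
\item the slots of the seeds, and their labels.
\end{itemize}
Since $R\leq2^Z$, the number of possible codes is at most
$$2^{K^2A}\cdot2^{2KWM}\cdot R^{2KWM/Z}\ \leq\ 2^{5K^2A}\ .$$
This bound does not involve $R$, and the set of possible codes does not depend on the sampled links.

Now fix any possible code before sampling. Given links $1,\dots,j-1$, label some slots as follows. Start with the seeds. Whenever the code pairs a labeled slot with an unlabeled one along one of these links, and the half of the link matches the label, give the matched label to the second slot. Break ties by a fixed rule, and continue as long as possible. Call link $j$ a {\em hit} if its half matches the label of some slot at one end with the label of some slot at the other end.

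Given the earlier links, link $j$ is a hit with probability at most $K^2\gamma$. Indeed, label each vertex $u$ of the game by picking a random node of type $u$ in the step of link $j$, and taking the label of a random slot there (any label if the slot has none). The expected fraction of satisfied edges is at least the probability of a hit divided by $K^2$.

By a union bound over codes and sets of links, the probability that some code has at least $M/K$ hits is at most
$$2^{5K^2A}\cdot2^A\cdot(K^2\gamma)^{M/K}\ \leq\ 2^{6K^2A-7K^2A}\ \leq\ 2^{-M}\ .$$
For the code of $\Gamma$, the procedure recovers the true labels of all vertices in components of $\Gamma_{j-1}$ containing a seed. So every closing link is a hit, and this code has more than $M/K$ hits.
\end{proof}

Paths that form almost a forest rarely split or merge, so they cannot adapt to changing demands.

\begin{lemma}\label{profile}
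Suppose at most $M$ paths cross a stage from layer $0$ to layer $W$, and their union $\Gamma$ satisfies $|E(\Gamma)|\leq|V(\Gamma)|+M$. Then their profit in this stage is at most $(P+4\ell)M$.
\end{lemma}

\begin{proof}
Let $V_i$ be the set of vertices of $\Gamma$ in layer $i$, and $F_i$ its set of arcs from $V_i$ to $V_{i+1}$. Let $v_i(t)$ and $a_i(t)$ count the members of $V_i$ and of $F_i$ that lie on at least $t$ paths.

For a vertex with $k$ outgoing arcs, its contribution to $v_i(t)$ and that of these arcs to $a_i(t)$ differ by at most $k-1$. So $|v_i(t)-a_i(t)|\leq|F_i|-|V_i|$. The same argument for incoming arcs gives
$$|v_{i+1}(t)-v_i(t)|\ \leq\ r_i:=2|F_i|-|V_i|-|V_{i+1}|\ .$$
Moreover, $\sum_ir_i=2|E(\Gamma)|-2|V(\Gamma)|+|V_0|+|V_W|\leq4M$.

Split the paying layers into $P$ periods with demands $1,\dots,\ell$. We have $\sum_tv_i(t)\leq M$ for all $i$. So the period starting at layer $i$ has profit
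$$\sum_{t=1}^\ell v_{i+t-1}(t)\ \leq\ M+\ell\,(r_i+\cdots+r_{i+\ell-1})\ .$$
Summing over the periods proves the lemma.
\end{proof}

It remains to handle dipaths that crowd above few nodes.

\begin{proof}[Proof of Theorem \ref{gap}, Part 2]
With probability at least $1-P2^{-M}\geq2/3$, the conclusion of Lemma \ref{forest} holds in all stages. Take any family of at most $M$ dipaths. The {\em load} of a node or link is the number of these dipaths passing above it.

Call a dipath {\em irregular} if it uses a link whose load is less than $\delta/\Delta$ times the load of one of its ends. By the degree bound, each step accounts for at most $2\delta M$ irregular dipaths. So there are at most $2\delta NM$ in all.

Let $z(p)$ be the largest load of a node below the dipath $p$. If $p$ is regular, the loads of consecutive nodes below it differ by a factor at most $\Delta/\delta$. So all of them are at least $z(p)/\Theta$. For stage $q$, call a regular dipath {\em light} if $z(p)\leq K_q$, {\em medium} if $K_q<z(p)\leq K_{q+1}$, and {\em heavy} otherwise.

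A vertex that pays either has its demand met by light dipaths alone, or is visited by a dipath of another kind. We count each possibility.
\begin{itemize}
\item The light dipaths of stage $q$ use at most $K_q$ vertices above each node. By Lemmas \ref{forest} and \ref{profile}, they account for at most $P(P+4\ell)M$ over all stages.
\item Heavy dipaths pass only above nodes of load exceeding $R_q/\delta$. A layer has at most $\delta M/R_q$ such nodes, with at most $\delta M$ vertices above them. This gives at most $\delta NM$ in all.
\item Each dipath is medium for at most one stage. This gives at most $WM$.
\item Irregular dipaths visit at most $2\delta N^2M$ paying vertices.
\end{itemize}
The sum is at most $P^2M(1+5\ell/P+3\delta N\ell)\leq(1+\eps)P^2M$.
\end{proof}

\subsection{Perfect matchings}

\begin{corollary}\label{matching}
Fix $n\geq2$ and $\eps>0$. Unless NP $\subseteq$ BPP, no polynomial time algorithm has ratio $1/H_n+\eps$ for SCO over the perfect matchings of a bipartite graph, even for $c\in\{0,1\}^{d\times n}$.
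\end{corollary}

\begin{proof}
Apply Theorem \ref{gap} with $\ell:=n$, with the profits on arcs, and put $k:=M/n$. Add $k$ disjoint dipaths of length two with no profit. For each inner vertex $v$ take two adjacent vertices $v^-$ and $v^+$. Take also $k$ copies of the source on the $+$ side and $k$ copies of the sink on the $-$ side. Each arc $uv$ gives an edge $u^+v^-$ with the same profits. Arcs at the source or sink have no profit and give one edge for each copy.

Since the digraph is acyclic, a perfect matching describes $k$ dipaths. So $n$ perfect matchings give $M$ dipaths with the same profit.

Conversely, complete the family in Part 1 to $M$ dipaths, using each added dipath at most $n$ times. Distribute their ends evenly among the copies of the source and sink. Give $v^-v^+$ multiplicity $n$ minus the number of dipaths through $v$. This is an $n$-regular bipartite multigraph, so it splits into $n$ perfect matchings. Thus the gap of Theorem \ref{gap} is preserved.
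\end{proof}

As $c\geq0$, the same bound holds for the downward closed system of edge sets that extend to a perfect matching. For this system, linear optimization and the disjoint union problem of \cite{KLMO} are solvable exactly by \cite{KOS}. So \cite[Theorem 4.3]{KLMO} is optimal up to a constant factor even in its most favorable case $\beta=1$.

\section{Harmonic approximation of unimodular shifting}\label{alg}

We now match the bound of Theorem \ref{gap}. For integers $1\leq m<t$, Bernoulli's inequality gives
\begin{equation}\label{pareto}
\Big(1-\frac1{t-m+1}\Big)^m\ =\ \Big(1+\frac1{t-m}\Big)^{-m}\ \leq\ 1-\frac mt\ .
\end{equation}
We use this together with the remark that $m$ positive integers sum to at least $t$ as soon as one of them is at least $t-m+1$. A related inequality for continuous Pareto variables appears in \cite{CEW}.

\begin{theorem}\label{stretch}
Let $S=\{s\in\{0,1\}^d:As\leq b\}$, with $A$ totally unimodular and $b$ integer, and let $c$ have range $\ell\leq n$. Then SCO can be approximated in polynomial time with ratio $(1-\ell/n)/H_\ell$. For dipaths in acyclic digraphs and fixed $\ell$ and $\eps>0$, the ratio $1/H_\ell-\eps$ is achievable for all $n$.
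\end{theorem}

\begin{proof}
Put $k:=1+\lfloor(n-\ell)/H_\ell\rfloor\leq n$ and
$$g(z):=\sum_{i,t}c_{i,t}\min\{1,z_i/t\}\ .$$
This function is separable and concave. So by \cite{KOS} we can find in polynomial time $y^1,\dots,y^k\in S$ whose sum $y$ maximizes $g$.

We claim that $g(y)\geq\frac kn\,\mathrm{OPT}$. Let $z$ be the congestion vector of an optimal solution. The point $\frac knz$ lies in the polytope given by $Ax\leq kb$ and $\lfloor\frac knz\rfloor\leq x\leq\lceil\frac knz\rceil$. This polytope is integral, and $g$ is affine on it. So it has an integer point $x$ with $g(x)\geq g(\frac knz)\geq\frac kn\,g(z)\geq\frac kn\,\mathrm{OPT}$. By the integer decomposition property of totally unimodular systems \cite{BT}, $x$ is a sum of $k$ members of $S$. The claim follows.

Take $k$ multipliers in $[\ell]$ such that, for each $t\in[\ell]$, exactly $\lceil k/t\rceil$ of them are at least $t$. Their sum is $\sum_t\lceil k/t\rceil\leq(k-1)H_\ell+\ell\leq n$. Assign them to $y^1,\dots,y^k$ by a random permutation. Repeat each $y^j$ as often as its multiplier says, and add copies of $y^1$ to reach $n$ solutions.

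Consider $i$ and $t\leq\ell$, and let $m:=y_i$. If $m\geq t$, then $c_{i,t}$ is earned. If $1\leq m<t$, it is earned whenever one of the $m$ solutions containing $i$ gets a multiplier at least $t-m+1$. Such multipliers form a fraction at least $1/(t-m+1)$ of all. Missing them is no more likely without replacement than with replacement. So by \eqref{pareto} this event has probability at least $m/t$.

The expected profit is therefore at least $g(y)$, and $k/n\geq(1-\ell/n)/H_\ell$. Given a partial assignment of multipliers, the probabilities of these events are computable from binomial coefficients. So the method of conditional expectations makes the algorithm deterministic.

For dipaths it remains to treat $n\leq\ell/\eps$. Process the vertices in topological order, keeping as state the multiset of the $n$ arcs on which the dipaths leave the processed set. Collect the profit of each arc when its tail is processed. This dynamic program finds the optimum with $d^{O(n)}$ operations.
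\end{proof}

\section{Optimal approximation of shifting over explicit lists}\label{lists}

\subsection{The compound Poisson ratio}

Let $\Phi$ be a nonempty family of nonzero nondecreasing functions $\ph:\Z_+\to\mathbb Q_+$, each with $\ph(0)=0$ and $\ph(m)=o(m)$. A {\em $\Phi$-instance} is an SCO instance in which $S$ is listed explicitly and each $f_i$ is a nonnegative multiple of a member of $\Phi$ on $\{0,\dots,n\}$. Rational profits can be scaled to integers.

Let $\env$ be the least concave majorant of $\ph$ on $[0,\infty)$. Thus $\env(x)$ is the supremum of $\E\ph(\xi)$ over bounded random integers $\xi\geq0$ with mean $x$. It is nondecreasing, sublinear, zero at $0$ and positive elsewhere. By Jensen's inequality, if $X\geq0$ is a random integer with $\E X\leq x$ and $F$ is an event of probability at most $\rho$, then
\begin{equation}\label{rare}
\E[\ph(X)1_F]\ \leq\ \rho\,\env(x/\rho)\,,\quad\mbox{which tends to $0$ as $\rho\to0$.}
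\end{equation}

A {\em profile} is a sequence $\nu=(\nu_1,\nu_2,\dots)\geq0$ with $\sum_t\nu_t\leq1$. We think of $\nu_t$ as the share of the budget spent on solutions repeated $t$ times. With independent Poisson variables, define
\begin{equation}\label{alpha}
X_\nu(x):=\sum_{t\geq1}t\cdot\Poi(x\nu_t/t)\,,\qquad
\alpha(\Phi):=\sup_\mu\ \inf_{\ph\in\Phi,\ x>0}\ \frac{\E_{\nu\sim\mu}\,\E\,\ph(X_\nu(x))}{\env(x)}\ ,
\end{equation}
where $\mu$ runs over the probability distributions on profiles. Note that $\alpha(\Phi)\leq1$.

For concave functions, $\nu=(1,0,0,\dots)$ is best by Jensen's inequality, as $\Poi(y)$ is the average of $t$ independent copies of $t\cdot\Poi(y/t)$. So in that case $\alpha(\Phi)$ is the Poisson concavity ratio of \cite{BFF}.

\begin{theorem}\label{poisson}
For every such $\Phi$ and every $\eps>0$, $\Phi$-instances can be approximated in polynomial time with ratio $\alpha(\Phi)-\eps$. Unless P $=$ NP, they cannot be approximated in polynomial time with ratio $\alpha(\Phi)+\eps$.
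\end{theorem}

In the two proofs below, $\alpha:=\alpha(\Phi)$ and $\delta>0$ is small in terms of $\eps$.

\subsection{The approximation algorithm}

Fix $\mu$ attaining at least $\alpha-\delta$ in \eqref{alpha}. Fix $J$ such that $\tau(\nu):=\sum_{t>J}\nu_t$ has mean at most $\delta^2$ under $\mu$. If $n$ is below a suitable constant, enumerate all solutions.

Otherwise let $\tilde f_i$ be the least concave majorant of $f_i$ on $[0,n]$. By linear programming, find a probability distribution $p$ on $S$ maximizing $\sum_i\tilde f_i(x_i)$, where $x_i:=n\sum_sp_ss_i$. The maximum is at least OPT.

For each $(k_1,\dots,k_J)\in\Z_+^J$ with $\sum_ttk_t=n$, consider the following random solution. For each $t$, draw $k_t$ independent samples from $p$ and repeat each of them $t$ times. Conditional expected profits can be computed by convolution, so we can find a solution whose profit is at least the expectation. Output the best of these at most $(n+1)^J$ solutions.

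\begin{proof}[Proof of Theorem \ref{poisson}, first part]
Given a profile $\nu$, take independent Poisson variables $Y_t$ of mean $(1-3\delta)n\nu_t/t$ for $t\geq1$, and $Y_0$ of mean $\delta n$. Put $k_t:=\lceil\E Y_t+\delta n/J^2\rceil$ for $2\leq t\leq J$, and
$$k_1:=n-\sum_{t=2}^Jtk_t\ \geq\ \E(Y_0+Y_1)+\delta n-J^2\ .$$
Let $O$ be the event that $Y_0+Y_1>k_1$ or $Y_t>k_t$ for some $2\leq t\leq J$. By Chebyshev's inequality, $\Pr(O)\to0$ as $n\to\infty$, uniformly in $\nu$. The second moment of $\sum_{t=1}^JtY_t$ is at most $n^2+Jn$. So by the Cauchy--Schwarz inequality, for large $n$,
$$\Pr(O)\leq\delta\qquad\mbox{and}\qquad\E\Big[1_O\sum_{t=1}^JtY_t\Big]\leq\delta n\ .$$

Compare the random solution with an experiment that draws $Y_t$ samples of multiplicity $t$ for each $t\geq1$, and $Y_0$ extra samples of multiplicity one. Couple them so that, outside $O$, the random solution contains all the samples of the experiment with multiplicity at most $J$.

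Fix an element with function $\ph$ and $x:=x_i>0$, and let $X$ be its congestion in the random solution. In the experiment, let $U$, $V$ and $T$ be its congestion from the samples with $1\leq t\leq J$, from those with $t>J$, and from the extra samples. These three variables are independent. Also, $U+V$ is distributed as $X_\nu((1-3\delta)x)$, and $T$ as $\Poi(\delta x)$.

Outside $F:=O\cup\{V>T\}$ we have $X\geq U+T\geq U+V$. Moreover,
$$\Pr(V>T)\ \leq\ \E V\cdot\E\frac1{T+1}\ \leq\ \frac{\tau x}{\delta x}\ =\ \frac\tau\delta\ .$$
So $\Pr(F)$ and $\E[U1_F]/x$ are both at most $\delta+\tau/\delta$. Concavity gives $\ph(z)\leq\env(x)(1+z/x)$ for all $z$, and hence
$$\E\ph(X)\ \geq\ \E\ph(U+V)-\env(x)\,(2\delta+2\tau/\delta+\tau)\ .$$
Averaged over $\nu\sim\mu$, the right side is at least $(\alpha-\delta)\env((1-3\delta)x)-5\delta\env(x)\geq(\alpha-9\delta)\env(x)$. If $f_i=w\ph$ then $\tilde f_i\leq w\env$. So some $(k_1,\dots,k_J)$ gives expected profit at least $(\alpha-9\delta)\mathrm{OPT}$.
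\end{proof}

\subsection{The matching lower bound}

\begin{proof}[Proof of Theorem \ref{poisson}, second part]
Profiles form a compact space in the product topology. The map $\nu\mapsto\E\ph(X_\nu(x))$ is continuous on it. Indeed, the terms with $t>J$ all vanish except with probability $x/J$, so by \eqref{rare} the map is a uniform limit of continuous functions of $\nu_1,\dots,\nu_J$.

The distributions $\mu$ form a weakly compact convex set. So the minimax theorem \cite{Fan} gives finitely many $\ph_i\in\Phi$, numbers $x_i>0$ and rational weights $w_i>0$ with
\begin{equation}\label{dual}
\sum_iw_i\env_i(x_i)\geq1\,,\qquad\sum_iw_i\,\E\ph_i(X_\nu(x_i))\leq\alpha+\delta\quad\mbox{for every profile }\nu\ .
\end{equation}
Choose bounded random integers $\xi_i\geq0$, with rational probabilities, such that $\E\xi_i\leq(1-2\delta)x_i$ and $\E\ph_i(\xi_i)\geq(1-3\delta)\env_i(x_i)$.

\smallskip\noindent{\em Parameters.}
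Choose $\eta\leq\delta$, with $1/\eta$ an integer, so small that $\rho:=3\eta+2\eta/\delta^2$ satisfies $\sum_iw_i\,\rho\,\env_i(x_i/\rho)\leq\delta$. Let $k_1$ be an integer exceeding all values of all $\xi_i$ and all $x_i/\delta$. Put $Q:=\eta^{-2}$ and $k_{q+1}:=k_q/\eta^2$ for $q<Q$. Choose $D\geq k_Q$ with $k_Q^22^{1-D}\leq\eta$. Apply Proposition \ref{games}(1) with $\gamma:=\eta/k_Q^4$, and let $L$ be the left side of the game. We may assume $|L|\geq2$.

\smallskip\noindent{\em The instance.}
A {\em player} is a tuple $p\in L^D$, and $n:=|L|^D$. The list $S$ has a member $(p,a)$ for each player $p$ and each $a\in[R]^D$.

A random {\em test} is drawn as follows. Pick $k$ uniformly from $\{k_1,\dots,k_Q\}$, and let $v$ be the right end of a random edge. Independently for each {\em place} $j\in[k]$, pick a random edge $e_j=(u_j,v)$ at $v$, a random $h_j\in[D]$, and a random player $p_j$ whose coordinate $h_j$ is $u_j$. Each $p_j$ is uniform, since left degrees are equal. A member $(p_j,a)$ {\em reports} the label $\pi_{e_j}(a_{h_j})$ at place $j$. The test is {\em void} if two of its players coincide, which has probability at most $\eta$.

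An element of the ground set consists of a test, an index $i$, and sets $T_1,\dots,T_R\subseteq[k]$. Draw these sets independently, each being a uniform subset whose size is distributed as $\xi_i$. The profit function of the element is $w_i\ph_i$ times the probability of drawing its test and its sets. Elements of void tests belong to no member. Any other element belongs exactly to the members $(p_j,a)$ whose report $b$ satisfies $j\in T_b$. The instance has polynomial size.

\smallskip\noindent{\em The satisfiable case.}
Pick for each player the member given by a labeling satisfying all edges. In a test that is not void, all places report the same $b$, and the congestion is $|T_b|$. So the profit is at least $(1-\delta)(1-3\delta)$.

\smallskip\noindent{\em The unsatisfiable case.}
Take any $n$ members. Let $m(p)$ count, with multiplicity, those belonging to $p$, so that $m$ has mean $1$. Given $k$, let $m'(p):=m(p)$ if $m(p)\leq\eta k$ and $m'(p):=0$ otherwise. Call a test {\em bad} if one of the following occurs.

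(i) {\em Some $m(p_j)$ exceeds $\eta k$.} Given $k$, this has probability at most
$$\eta^{-1}\,\E\big[m\cdot1_{\eta k<m\leq k/\eta}\big]+\eta\ .$$
The $Q$ windows $(\eta k,k/\eta]$ are disjoint. So the average over $k$ is at most $1/(\eta Q)+\eta=2\eta$.

(ii) {\em The average $Y$ of the $m'(p_j)$ exceeds $1+\delta$.} Given $k$, we have $\E Y\leq1$ and $\Var m'\leq\eta k$. Let $g_h(u)$ be the mean of $m'$ over the players whose coordinate $h$ is $u$. By orthogonality, $\sum_h\Var g_h\leq\Var m'$. Now $\E[Y\mid v]$ is a conditional expectation of $\frac1D\sum_hg_h(u_1)$, so its variance is at most $\Var m'/D\leq\eta$. Given $v$, the places are independent, so $\E\Var(Y\mid v)\leq\Var m'/k\leq\eta$. By Chebyshev's inequality, (ii) has probability at most $2\eta/\delta^2$.

(iii) {\em Event (i) fails, and picked members give the same report at two different places.} Fix $k$ and two places, and let $\theta$ be the probability of this event for them. Label each left vertex $u$ by drawing $h$, a player whose coordinate $h$ is $u$, and one of its picked members $(p,a)$, and taking $a_h$. Label each right vertex $v$ by drawing a place at $v$ and taking the report of a random picked member of its player. Use any label when there is no picked member. This labeling satisfies an expected fraction at least $\theta/k^2$ of the edges. So $\theta\leq k^2\gamma$, and (iii) has probability at most $k_Q^4\gamma=\eta$.

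Thus a test is bad with probability at most $\rho$. A random element with index $i$ has expected congestion at most $\E\xi_i\leq x_i$. So by \eqref{rare}, bad tests contribute at most $\delta$ to the profit.

Now fix a test that is neither bad nor void. Let $t_b$ be the number of picked members reporting $b$. They all report at one place, and $\sum_bt_b\leq(1+\delta)k$. So for index $i$ the congestion is $\sum_bt_bI_b$, where the $I_b$ are independent indicators of mean $\E\xi_i/k$.

Put $\lambda_i:=x_i/((1+\delta)k)\leq\delta$. Then $1-e^{-\lambda_i}\geq(1-\delta)\lambda_i\geq\E\xi_i/k$, so $I_b$ is stochastically dominated by $\Poi(\lambda_i)$. Hence the congestion is dominated by $X_\nu(x_i)$ for the profile
$$\nu_t:=\frac{t\cdot|\{b:t_b=t\}|}{(1+\delta)k}\ .$$
This profile does not depend on $i$. By \eqref{dual}, all such tests together contribute at most $\alpha+\delta$. So the total profit is at most $\alpha+2\delta$, and the theorem follows.
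\end{proof}

\section{The ratio for explicit lists and bounded range}\label{range}

Here we evaluate \eqref{alpha} in the setting of Theorem \ref{gap}. Let $\alpha_\ell\in(0,1)$ be the root of
$$\alpha\,(H_\ell-1)-\ln(1-\alpha)\ =\ 1\ .$$
Then $\alpha_1=1-1/e$, $\alpha_2\approx0.522$ and $\alpha_3\approx0.460$, compared with $1$, $2/3$ and $6/11$ for dipaths.

\begin{theorem}\label{closed}
Fix $\ell\geq1$. Unless P $=$ NP, the threshold of SCO over explicit lists with $c$ of range $\ell$ is $\alpha_\ell$.
\end{theorem}

\begin{proof}
By duplicating elements we may assume that each row of $c$ has at most one nonzero entry. So we must compute $\alpha(\Phi)$ for the family of step functions $1_{m\geq t}$, $t\in[\ell]$. Their majorants are $\min\{1,x/t\}$. View $X_\nu(x)$ as a sum of jumps, and put $r_t:=\sum_{s\geq t}\nu_s/s$. The number of jumps of size at least $t$ is $\Poi(xr_t)$, and $\sum_tr_t=\sum_t\nu_t$.

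Suppose $\mu$ attains the ratio $\alpha$. We have $\Pr(X_\nu(x)\geq t)\leq xr_t+x^2$, so letting $x\to0$ gives $\E r_t\geq\alpha/t$ for $t\leq\ell$. Taking $t=x=1$ and using Jensen's inequality gives $\E r_1\geq-\ln(1-\alpha)$. Since $\sum_tr_t\leq1$, we get $\alpha\leq\alpha_\ell$.

Conversely, let $\alpha:=\alpha_\ell<3/4$. Take the profile with $r_1=-\ln(1-\alpha)$, with $r_t=\alpha/t$ for $2\leq t\leq\ell$, and with $r_t=0$ for $t>\ell$. We first show that
\begin{equation}\label{tail}
\Pr(X_\nu(\theta)\geq t)\ \geq\ \lambda:=\alpha\theta/t\qquad\mbox{for }0<\theta\leq1\mbox{ and }t\in[\ell]\ .
\end{equation}
Put $z:=r_1\theta$. For $t=1$, \eqref{tail} says $1-e^{-z}\geq\alpha\theta$, which holds by concavity in $\theta$.

For $t=2$ it says $\lambda(1-e^{-z})\leq1-e^{-z}-ze^{-z}$. As $\lambda\leq(1-e^{-z})/2$, this follows from $2z\leq e^z-e^{-z}$.

For $t\geq3$, jumps of size $t-1$ have rate $\kappa:=\lambda/(t-1)$. Jumps of size below $t$ have total rate $z-\lambda\geq u:=(t-1)\lambda$. The probability that these include a jump of size $t-1$ and at least one other jump is at least
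$$1-e^{-\kappa}-\kappa e^{-u}\ \geq\ \kappa\Big(u-\frac{u^2}2\Big)-\frac{\kappa^2}2\ \geq\ \lambda^2\Big(\frac78-\frac u2\Big)\ \geq\ \frac{\lambda^2+\lambda^3}2\ ,$$
where we used $u+\lambda=\alpha\theta\leq3/4$. Therefore
$$\Pr(X_\nu(\theta)<t)\ \leq\ e^{-\lambda}\Big(1-\frac{\lambda^2+\lambda^3}2\Big)\ =\ e^{-\lambda}\Big(1+\lambda+\frac{\lambda^2}2\Big)(1-\lambda)\ \leq\ 1-\lambda\ ,$$
which proves \eqref{tail}.

So $X_\nu(\theta)$ dominates a variable that is $0$ with probability $1-\alpha\theta$, and otherwise is a random $Y\in[\ell]$ with $\Pr(Y\geq s)=1/s$ for $s\in[\ell]$. For $x\leq t$, write $X_\nu(x)$ as a sum of $t$ independent copies of $X_\nu(x/t)$. It dominates a sum of $m$ independent copies of $Y$, where $m\leq t$ is random with mean $\alpha x$. Given $m$, this sum reaches $t$ with probability at least $m/t$, by \eqref{pareto}.

Hence $\Pr(X_\nu(x)\geq t)\geq\alpha x/t$ for $x\leq t$, and by monotonicity it is at least $\alpha$ for $x>t$. So $\alpha(\Phi)=\alpha_\ell$, and Theorem \ref{poisson} applies.
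\end{proof}

\section{Remarks}

Theorem \ref{gap} is for fixed $\ell$. When the range is unrestricted it excludes every constant ratio for dipaths, unless NP $\subseteq$ BPP, but it does not determine the best ratio as a function of $n$ or of the size of the digraph. We also do not know whether its reduction can be made deterministic.

It matters in Corollary \ref{matching} that the matchings are perfect. Over all matchings of a bipartite graph, with one nonzero entry in each row of $c$, SCO is a case of the demand matching problem, which has a constant ratio \cite{SV}.

Finally, the algorithm of Theorem \ref{poisson} relies on repeating solutions, as SCO permits. The coverage problems of \cite{BFF} require distinct sets. For concave profits the two versions have the same threshold. We leave the version with distinct sets and nonconcave profits open.

\end{document}
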